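\documentclass{article}

\usepackage{microtype}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Gradient Sparsification Can Hurt the Last Iterate\\ More than the Average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparsified and privatized gradients are biased, so the error of gradient descent approaches a floor instead of zero. The existing bound for the last iterate multiplies this floor by the logarithm of the training horizon. We ask whether the last iterate really amplifies bias. Let $\beta(r)$ bound the effect of the bias over distance $r$, and let $D$ be the diameter of the feasible set. Averaging gives the floor $\beta(D)$. We prove that the floor of the last iterate is at most $\int_0^D\beta(r)\,\mathrm{d}r/r$. This is tight, up to a universal constant, for every feasible set and every set of biases that are invariant under permutations and sign changes. For Euclidean error bounds there is no amplification, which removes the logarithm from the floor of sparsified private gradient descent. In other geometries, amplification is real. On an $\ell_1$ ball, keeping the $\kappa$ largest gradient entries gives the last iterate a floor of order $\log(\kappa)/\sqrt{\kappa}$, against $1/\sqrt{\kappa}$ for the average. For the classical $\delta$-subgradient method on $G$-Lipschitz losses, the floor is $(1+o(1))\,\delta\log(GD/\delta)$. The lower bounds also hold for the learning rates that make the last iterate optimal in the absence of bias.
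\end{abstract}

\section{Introduction}
Machine learning models are often trained with gradients that have been altered on purpose. Small entries are dropped to save communication, noise is added to protect the training data, and nonlinear decoders remove some of that noise. Zero-mean errors fade as the learning rate decreases. The errors of sparsifiers and decoders do not have zero mean, and they leave an error floor.

Farokhi~\cite{farokhi} studied a method with all three ingredients. It keeps the $\kappa$ largest of the $n_\theta$ gradient entries, privatizes them by compressed sensing and Laplace noise, and outputs the last iterate $\theta[T]$. For a convex loss $f$ with partial derivatives bounded by $\Xi$, on a feasible set of diameter $D$, the guarantee has the form
\begin{align}\label{eqn:old}
\E\{f(\theta[T])\}-f(\theta^*)\leq (2+\log T)\,D\Big(\Xi\sqrt{2(n_\theta-\kappa)}+W+\mathcal{O}(T^{-1/2})\Big),
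\end{align}
where $W$ bounds the root-mean-square error of the decoder. In unbiased analyses, $\log T$ multiplies a vanishing term. In~\eqref{eqn:old} it multiplies the bias, so the guarantee eventually worsens with training. The average of the iterates has no such factor. Does releasing the last iterate really amplify the bias of a sparsifier, and if so, by how much?

In this paper, we show that the answer depends on geometry and not on the horizon. We describe a bias $b$ by a profile $\beta(r)$, which bounds $\langle b,x\rangle$ over feasible displacements $x$ of Euclidean length at most $r$. The averaged iterate pays for the bias once, at the largest scale. The last iterate can pay at every scale.

\begin{informal}[Informal]
Consider projected gradient descent on convex Lipschitz losses, with small learning rates and a long horizon. The averaged iterate has error at most $\beta(D)+o(1)$, and the last iterate has error at most
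\begin{align*}
\int_0^D\frac{\beta(r)}{r}\,\mathrm{d}r+o(1).
\end{align*}
If the feasible set and the set of possible biases are invariant under permutations and sign changes, this integral is the worst-case error up to a universal constant.
\end{informal}

There are two regimes. If the bias is bounded in Euclidean norm, then $\beta$ is linear and the integral equals $\beta(D)$. This covers~\eqref{eqn:old}, whose floor becomes $D(\Xi\sqrt{n_\theta-\kappa}+W)$. Neither coefficient can be reduced, and the independence assumption of~\cite{farokhi} is not needed (Corollary~\ref{cor:private}).

If $\beta$ is flat over many scales, the last iterate is worse than the average by the number of these scales. Greedy sparsification of exact gradients already causes this. For $G$-Lipschitz losses on the $\ell_1$ ball of radius $R$, the average has floor at most $2GR/\sqrt{\kappa}$, while the last iterate has a floor of order $GR\log(\kappa)/\sqrt{\kappa}$ (Theorem~\ref{tho:topk}). For the flat profile of the $\delta$-subgradient method, we also determine the leading constant (Theorem~\ref{tho:delta}).

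\section{Related Work}
The last iterate is well understood for unbiased gradients. Shamir and Zhang~\cite{shamir} proved the rate $\mathcal{O}(\log(T)/\sqrt{T})$, and~\eqref{eqn:old} adapts their argument. Harvey et al.~\cite{harvey} showed that the logarithm is necessary for standard learning rates. Jain et al.~\cite{jain} removed it with learning rates that depend on the horizon, and Zamani and Glineur~\cite{zamani} found exact constants. Recent studies treat the dependence on the dimension~\cite{beretta1}, sharp stochastic bounds~\cite{beretta2}, and learning rates that do not know the horizon~\cite{kornowski}. In these results the logarithm multiplies a term that tends to zero. The amplification studied here remains in the limit, also for the learning rates of~\cite{jain,zamani}.

Our upper bound compares the iterate with a point that moves towards it by convex combinations. This device is due to~\cite{zamani} and was extended to stochastic gradients in~\cite{liu}. We add a prescribed distance between the two points, which shrinks at a speed set by the bias profile.

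Subgradient methods with persistent errors are classical. Kiwiel~\cite{kiwiel} and Nedi\'c and Bertsekas~\cite{nedic} obtain floors proportional to the error for the limit inferior of the loss. Theorem~\ref{tho:delta} shows that the limit superior can be larger by an unbounded factor. Solodov and Zavriev~\cite{solodov} and Bolte et al.~\cite{bolte} control the limit points under errors of small Euclidean norm, so a finite floor in that case is to be expected. There, our contribution is a finite-horizon bound with sharp coefficients. Smooth losses with biased gradients are treated in~\cite{ajalloeian}, and oracles whose error is a power of the distance in~\cite{nabou}. We know of no earlier characterization of the last-iterate floor, or proof that it can exceed the floor of the average by an unbounded factor.

Greedy sparsification converges on smooth unconstrained problems~\cite{khirirat}. Karimireddy et al.~\cite{karimireddy} showed that sign compression can fail on a non-smooth convex loss by bouncing across a kink. Each stage of our main construction uses such bouncing. The difficulty is to chain many stages, each raising the loss, inside one feasible set and under one convex function. As in~\cite{harvey}, the stages use fresh coordinates.

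\section{Machine Learning with Biased Gradients}
Let $\Theta\subseteq\R^{n_\theta}$ be compact and convex, with Euclidean diameter at most $D$, and let $\Pi_\Theta$ be the Euclidean projection onto it. Let $f$ be a convex loss and $\theta^*$ a minimizer over $\Theta$. Norms without a subscript are Euclidean, $\log$ is the natural logarithm, and $\log_+=\max\{\log,0\}$. The sparsifier $Q$ keeps $\kappa$ entries of largest magnitude and sets the others to zero, with ties broken arbitrarily. We study Algorithm~\ref{alg:1}. The $\sigma$-field $\mathcal{F}_k$ contains everything that happens before $\tilde g[k]$ is drawn.

\begin{algorithm}[t]
\caption{\label{alg:1}Projected gradient descent with biased gradients.}
\begin{algorithmic}[1]
\REQUIRE Initialization $\theta[1]\in\Theta$, learning rates $\rho_1,\dots,\rho_{T-1}>0$
\FOR{$k=1,\dots,T-1$}
\STATE Receive an approximate gradient $\tilde g[k]$ of $f$ at $\theta[k]$
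\STATE $\theta[k+1]\leftarrow\Pi_\Theta(\theta[k]-\rho_k\tilde g[k])$
\ENDFOR
\STATE Return $\theta[T]$
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{assum:bounded}
The loss $f$ is $G$-Lipschitz on $\Theta$, and $\E\{\|\tilde g[k]\|^2\}\leq G^2$ for all $k$.
\end{assumption}

\begin{assumption}\label{assum:profile}
There is a concave non-decreasing function $\beta:[0,\infty)\to[0,\infty)$ such that, almost surely, for all $k$ and all $u\in\Theta$,
\begin{align*}
f(\theta[k])-f(u)\leq\big\langle\E\{\tilde g[k]\mid\mathcal{F}_k\},\theta[k]-u\big\rangle+\beta(\|\theta[k]-u\|).
\end{align*}
\end{assumption}

A bias of Euclidean norm at most $\delta$ gives $\beta(r)=\delta r$. A $\delta$-subgradient at $\theta$ is a vector $g$ with $f(u)\geq f(\theta)+\langle g,u-\theta\rangle-\delta$ for all $u$, and it gives $\beta(r)=\delta$.

\begin{definition}[Error Floor]\label{def:floor}
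Learning rates $\rho_1,\dots,\rho_{T-1}$ are $(\rho,S)$-fine if some final segment of them has all entries at most $\rho$ and sum at least $S$. A schedule, which may depend on $T$, is admissible if, for all $\rho,S>0$, it is $(\rho,S)$-fine for all large $T$. Let $\mathcal{E}_T$ be the supremum of $\E\{f(\theta[T])\}-f(\theta^*)$ over a class of problems and initializations. The floor of the class is at most $a$ if $\limsup_T\mathcal{E}_T\leq a$ for every admissible schedule. It is at least $a$ if $\liminf_T\mathcal{E}_T\geq a$ for every admissible schedule.
\end{definition}

Every sequence with $\rho_k\to0$ and $\sum_k\rho_k=\infty$ is admissible. So are $\rho_k=c/\sqrt{T}$, the linear decay $\rho_k=c(T-k)/T^{3/2}$, and the schedule of~\cite{jain} for convex losses.

For comparison, consider the $\rho_k$-weighted average $\bar\theta$ of the iterates over the final segment. Expanding $\|\theta[k+1]-\theta^*\|^2$ and telescoping gives the standard bound
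\begin{align}\label{eqn:average}
\E\{f(\bar\theta)\}-f(\theta^*)\leq\beta(D)+\frac{D^2}{2S}+\frac{\rho G^2}{2}.
\end{align}
To analyze the last iterate, we track the best loss available within distance $r$:
\begin{align*}
\varphi_k(r):=\inf\big\{\E\{f(u)\}\,:\,u\in\Theta\text{ is }\mathcal{F}_k\text{-measurable},\ \E\{\|u-\theta[k]\|^2\}\leq r^2\big\}.
\end{align*}
Note that $\varphi_k(r)=f(\theta^*)$ for $r\geq D$, and that $\E\{f(\theta[k])\}\leq\varphi_k(r)+Gr$. The next result gives the cost of reducing the radius in one iteration.

\begin{proposition}\label{prop:step}
Under Assumptions~\ref{assum:bounded} and~\ref{assum:profile}, let $q\geq0$ and $r,r'>0$ satisfy $r\geq2\rho_kq$ and
\begin{align*}
r'^2\geq(r-2\rho_kq)^2+2\rho_k\beta(r)+\rho_k^2G^2.
\end{align*}
Then $\varphi_{k+1}(r')\leq\varphi_k(r)+\rho_kq^2$.
\end{proposition}

\begin{proof}
Let $u$ be feasible for $\varphi_k(r)$ and put $p:=\E\{f(\theta[k])-f(u)\}/r$. We may assume $p\geq0$, since otherwise $\theta[k]$ is a better choice than $u$. For $t\in[0,r]$, let $u_t:=\theta[k]+(t/r)(u-\theta[k])$. By convexity,
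\begin{align}\label{eqn:mix}
\E\{f(u_t)\}\leq\E\{f(\theta[k])\}-pt=\E\{f(u)\}+p(r-t).
\end{align}
Jensen's inequality gives $\E\{\beta(\|\theta[k]-u_t\|)\}\leq\beta(r)$. Since $u_t$ is $\mathcal{F}_k$-measurable, Assumption~\ref{assum:profile} and~\eqref{eqn:mix} give $\E\{\langle\tilde g[k],\theta[k]-u_t\rangle\}\geq pt-\beta(r)$. The projection is non-expansive, so
\begin{align*}
\E\{\|\theta[k+1]-u_t\|^2\}\leq t^2-2\rho_kpt+2\rho_k\beta(r)+\rho_k^2G^2.
\end{align*}
Set $a:=r-2\rho_kq\geq0$ and choose $t:=\min\{r,a+\rho_kp\}$. Then $-\rho_kp\leq t-\rho_kp\leq a$, and hence
\begin{align*}
t^2-2\rho_kpt=(t-\rho_kp)^2-\rho_k^2p^2\leq a^2.
\end{align*}
Therefore $u_t$ is feasible for $\varphi_{k+1}(r')$. The term $p(r-t)$ in~\eqref{eqn:mix} is either zero or $\rho_kp(2q-p)$, and both are at most $\rho_kq^2$.
\end{proof}

\begin{theorem}\label{tho:upper}
Under Assumptions~\ref{assum:bounded} and~\ref{assum:profile}, with $(\rho,S)$-fine learning rates,
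\begin{align*}
\E\{f(\theta[T])\}-f(\theta^*)\leq\int_0^D\min\Big\{G,\frac{\beta(r)}{r}\Big\}\mathrm{d}r+\frac{D^2}{S}+\rho G^2\Big(3+2\log_+\frac{D}{2\rho G}\Big).
\end{align*}
In particular, the floor is at most the integral.
\end{theorem}

\begin{proof}
Define
\begin{align*}
q(r):=\frac{\beta(r)+2\rho G^2}{r}+\frac{D}{S}.
\end{align*}
This function is continuous and decreasing on $(0,\infty)$, and it tends to infinity at zero. We claim that
\begin{align}\label{eqn:claim}
\E\{f(\theta[T])\}-f(\theta^*)\leq\int_0^D\min\{G,q(r)\}\,\mathrm{d}r+\rho G^2.
\end{align}
If $q(D)\geq G$, the integral is $GD$ and the claim follows from Lipschitz continuity. Otherwise, let $r_T\in(0,D)$ solve $q(r_T)=G$, and note that $r_T\geq2\rho G$. Going backwards through the final segment, let $r_k>r_{k+1}$ be the unique solution of
\begin{align*}
r_k-\rho_kq(r_k)=r_{k+1}.
\end{align*}
Since $r_k-r_{k+1}\geq\rho_kD/S$, the segment contains an index $m$ with $r_m\geq D$. Take the largest such index.

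For $m\leq k<T$, write $q_k:=q(r_k)\leq G$. Then $r_k\geq2\rho_kq_k$ and $q_kr_k\geq\beta(r_k)+2\rho_kG^2$. Consequently,
\begin{align*}
&(r_k-2\rho_kq_k)^2+2\rho_k\beta(r_k)+\rho_k^2G^2\\
&\qquad=r_{k+1}^2-2\rho_k\big(q_kr_k-\beta(r_k)\big)+\rho_k^2(3q_k^2+G^2)\leq r_{k+1}^2.
\end{align*}
Proposition~\ref{prop:step} applies at each of these iterations. Since $\varphi_m(r_m)=f(\theta^*)$, we get
\begin{align*}
\E\{f(\theta[T])\}\leq\varphi_T(r_T)+Gr_T\leq f(\theta^*)+Gr_T+\sum_{k=m}^{T-1}\rho_kq_k^2.
\end{align*}
The term $k=m$ is at most $\rho G^2$. For $k>m$, we have $r_k<D$ and $\rho_kq_k^2=q(r_k)(r_k-r_{k+1})\leq\int_{r_{k+1}}^{r_k}q(r)\,\mathrm{d}r$. This proves~\eqref{eqn:claim}. To conclude, use $\min\{G,x+y+z\}\leq\min\{G,x\}+\min\{G,y\}+z$ for $x,y,z\geq0$, and apply
\begin{align}\label{eqn:flat}
\int_0^D\min\{G,c/r\}\,\mathrm{d}r\leq c\big(1+\log_+(GD/c)\big)
\end{align}
with $c=2\rho G^2$.
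\end{proof}

In this proof, the step size acts as an extra flat bias $2\rho G^2$. The familiar logarithm for unbiased gradients thus comes from the same integral.

We now return to the private algorithm of~\cite{farokhi}, with the projection that is used in its analysis. We take the error bound of the privacy mechanism as a hypothesis, so the result applies to any mechanism and decoder.

\begin{corollary}\label{cor:private}
Let $f$ be convex and differentiable with $\|\nabla f\|_\infty\leq\Xi$ on $\Theta$. Let $\tilde g[k]=Q(\nabla f(\theta[k]))+w[k]$, where $\E\{\|w[k]\|^2\mid\mathcal{F}_k\}\leq W^2$. Put $G:=\Xi\sqrt{n_\theta}+W$ and $\rho_k:=D/(G\sqrt{k})$. For $T\geq2$,
\begin{align*}
\E\{f(\theta[T])\}-f(\theta^*)\leq D\big(\Xi\sqrt{n_\theta-\kappa}+W\big)+\mathcal{O}\big(GD\log(T)/\sqrt{T}\big).
\end{align*}
Under these hypotheses, neither $D\Xi\sqrt{n_\theta-\kappa}$ nor $DW$ can be multiplied by a constant smaller than one.
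\end{corollary}

\begin{proof}
Assumption~\ref{assum:profile} holds with $\beta(r)=(\Xi\sqrt{n_\theta-\kappa}+W)r$. Apply Theorem~\ref{tho:upper} to the segment $k\geq T/2$, with $\rho=\sqrt{2}D/(G\sqrt{T})$ and $S=D\sqrt{T}/(3G)$.

For sharpness, let $\Theta$ be the line segment from $0$ to $\theta[1]=Dv$ for a unit vector $v$, and let $f$ be linear. First take $W=0$. Let the first $\kappa$ entries of $\nabla f$ equal $\Xi$ and the others equal $\Xi'\in(0,\Xi)$, and let $v$ be proportional to the dropped part. The iterate never moves, and its error $D\Xi'\sqrt{n_\theta-\kappa}$ approaches the bound as $\Xi'\to\Xi$. Next take $\kappa=n_\theta$ and $W\leq\Xi\sqrt{n_\theta}$. With equal entries in $v$, $\nabla f=Wv$, and $w[k]=-Wv$, the error is $DW$.
\end{proof}

\section{Worst-Case Results}
We now show that the amplification allowed by Theorem~\ref{tho:upper} does occur. All examples in this section are deterministic. We begin with the flat profile, for which the constant in front of the integral is optimal.

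\begin{theorem}\label{tho:delta}
Let $L:=\log(GD/\delta)\geq2$. Consider convex $G$-Lipschitz losses in any dimension, feasible sets of diameter at most $D$, and $\delta$-subgradients $\tilde g[k]$ of norm at most $G$. The floor is at most $\delta(L+1)$ and at least $\delta(L-3L^{1/3}-2)$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{tho:upper} and~\eqref{eqn:flat}. For the lower bound, define
\begin{align*}
\gamma:=L^{-2/3},\quad\tau_i:=(1-\gamma)^{i-1}\frac{D^2}{16\delta},\quad\eta_i:=\sqrt{\frac{\gamma\delta}{2\tau_i}},\quad a:=\frac{2\delta}{G}.
\end{align*}
Let $N$ be the largest index with $\tau_N\geq2\delta/G^2$, and let $\eta:=(\eta_1,\dots,\eta_N)$. Then $\eta_N\leq G\sqrt{\gamma}/2$. Summing geometric series gives $\|\eta\|\leq G/2$ and $\|\eta\|_1\leq G/\sqrt{\gamma}$. Take $\theta[1]=0$,
\begin{align*}
\Theta&:=\{\theta\in\R^N:\theta\geq0,\ \|\theta\|\leq D/2\},\\
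f(\theta)&:=\langle\eta,\theta\rangle+(G/2)\max\{0,-\theta_1,\dots,-\theta_N\}.
\end{align*}
The loss is $G$-Lipschitz and its minimum over $\Theta$ is zero.

Iteration $k$ belongs to phase $i\in\{1,\dots,N\}$ if the remaining time $\sum_{l=k}^{T-1}\rho_l$ lies in $(\tau_{i+1},\tau_i]$. In phase $i$, we obtain $\tilde g[k]$ from $\eta$ by subtracting $m:=\delta/\max\{\theta_i[k],a\}\leq G/2$ from entry $i$. Outside the phases, $\tilde g[k]=\eta$. The linear function $\langle\tilde g[k],\cdot\rangle$ lies below $f$ everywhere, and at $\theta[k]$ it is lower by at most $m\theta_i[k]\leq\delta$. Hence $\tilde g[k]$ is a $\delta$-subgradient of norm at most $G$.

Let the learning rates be $(\rho,\tau_1)$-fine with $\rho$ small. An iteration in a phase increases $\|\theta\|^2$ by at most $2\rho_k\delta+\rho_k^2G^2/4$, and other iterations do not increase it. Thus $\|\theta[k]\|^2\leq(2\delta+\rho G^2/4)\tau_1<D^2/4$, and the projection only takes positive parts.

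Fix $i$. From the start of phase $i$, track $y:=\theta_i+a+\eta_it$, where $t$ is the sum of the learning rates used since that start. This quantity never decreases, and $y\geq\max\{\theta_i,a\}$. An iteration in phase $i$ increases $y$ by at least $\rho_k\delta/y$, and hence increases $y^2$ by at least $2\rho_k\delta$. The phase lasts at least $\gamma\tau_i-\rho$, and $t\leq\tau_i$ at the end of training. Therefore
\begin{align*}
\theta_i[T]\geq\sqrt{2\delta(\gamma\tau_i-\rho)}-a-\eta_i\tau_i.
\end{align*}
Multiplying by $\eta_i$, summing over $i$, and letting $\rho\to0$ shows that the floor is at least $N\gamma\delta/2-2\delta/\sqrt{\gamma}$. Finally, $\tau_{N+1}<2\delta/G^2$ and $-\log(1-\gamma)\leq\gamma/(1-\gamma)$ give $N\gamma/2\geq(1-\gamma)(L-2)$. Substituting $\gamma=L^{-2/3}$ concludes the proof.
\end{proof}

In this example we chose the feasible set and the errors freely, and all $N$ coordinates stay displaced until the end. To treat greedy sparsification, or a given feasible set such as the $\ell_1$ ball, we need a loss for which each stage hands its displacement on to the next.

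Fix numbers $\omega_0\geq\dots\geq\omega_{J-1}>0$ and orthonormal vectors $e_j,e_j'$ for $0\leq j<J$. On their span $H$, define the linear functions
\begin{align*}
u_j:=100^j\langle e_j,\cdot\rangle,\qquad y_j:=100^j\langle e_j',\cdot\rangle,\qquad P_j:=\sum_{i<j}10^{j-i}u_i.
\end{align*}
Note that $P_{j+1}=10(u_j+P_j)$. Define also
\begin{align*}
d_j:=2\sum_{l>j}10^{-3(l-j)}\omega_l,\quad m_j:=\frac{\omega_{j+1}-d_{j+1}}{\omega_j},\quad a_j:=\sqrt{60-10^{-4}m_j^2},
\end{align*}
with the conventions $m_{J-1}:=0$ and $u_J:=0$. Then $d_j\leq0.003\,\omega_j$, $0\leq m_j\leq1$, and $7.745<a_j<7.746$. The loss $F$ is the maximum of the $2J$ affine pieces
\begin{align*}
A_j&:=u_j-10^{-4}m_ju_{j+1}+a_jy_j-P_j+\mathrm{const},\\
B_j&:=-3u_j-8y_j-P_j+\mathrm{const},
\end{align*}
whose constants are fixed below. To these pieces we attach the velocities
\begin{align*}
V(A_j):=-\nabla A_j,\qquad V(B_j):=-\nabla(B_j+3u_j).
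\end{align*}
The only bias is that the term $-3u_j$ of $B_j$ is ignored.

A \emph{unit} of $A_j$ or $B_j$ means following its velocity for time $10^{-4j}$. A unit of either piece increases $u_i$ by $10^{-3(j-i)}$ for each $i<j$. It therefore increases $P_j$ by $\pi_j:=\sum_{l=1}^j10^{-2l}<0.0102$. With $\mu_j:=64+8a_j$, the remaining changes are as follows.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
&$u_j$&$u_{j+1}$&$y_j$&$A_j$&$B_j$&$A_j-B_j$\\
\midrule
unit of $A_j$&$-1$&$m_j$&$-a_j$&$-61-\pi_j$&$3+8a_j-\pi_j$&$-\mu_j$\\
unit of $B_j$&$0$&$0$&$8$&$8a_j-\pi_j$&$-64-\pi_j$&$\mu_j$\\
\bottomrule
\end{tabular}
\end{center}
A \emph{pair}, meaning one unit of each, raises both $A_j$ and $B_j$ by $8a_j-61-2\pi_j\in[0.9,1]$.

The reference path $x^\circ$ starts at $x^\circ(0):=(\omega_0-d_0)e_0$. Its stage $j$ is the time interval $[t_j,t_{j+1}]$, where $t_0:=0$ and $t_{j+1}:=t_j+2\cdot10^{-4j}\omega_j$. During this stage its velocity is $(V(A_j)+V(B_j))/2$, so it performs $\omega_j$ pairs. Choose the constants so that, along the path, $A_j=B_j=h(t)$ throughout stage $j$, for one continuous function $h$ with $h(0)=0$. Then $h$ is increasing and $h(t_J)\geq0.9\sum_j\omega_j$. We also use
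\begin{align}\label{eqn:L}
L_j:=\frac{8A_j+a_jB_j}{8+a_j}=-\nu_ju_j-\lambda_ju_{j+1}-P_j+\mathrm{const},
\end{align}
where $0.96\leq\nu_j\leq0.97$ and $0\leq\lambda_j\leq10^{-4}$. Note that $L_j\leq F$.

For $\xi>0$, a \emph{$\xi$-run} is a sequence $x[k+1]=x[k]+\rho_kV(\ell_k)$, $k_0\leq k<T$, where each $\ell_k$ is one of the pieces and
\begin{align*}
\|x[k_0]-x^\circ(0)\|\leq\xi,\quad\ell_k(x[k])\geq F(x[k])-\xi,\quad\rho_k\leq\xi,\quad t_J-\xi\leq\sum_{k=k_0}^{T-1}\rho_k\leq t_J.
\end{align*}

\begin{proposition}\label{prop:chain}
We have $F(x^\circ(0))=L_0(x^\circ(0))=0$. Moreover, there is $\xi>0$ such that every $\xi$-run satisfies:
\begin{enumerate}
\item[(a)] $\sum_j|u_j|/\omega_j\leq2$ and $\max_j|y_j|/\omega_j\leq1/2$ at every iterate;
\item[(b)] $F(x[T])\geq0.8\sum_j\omega_j$;
\item[(c)] $F(x[k])\geq L_0(x[k_0])$ at every iterate.
\end{enumerate}
\end{proposition}

\begin{proof}
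\emph{Step 1: along the reference path, $A_j$ and $B_j$ are strictly below $h$ outside stage $j$.}
Write $u_i(t)$ for $u_i(x^\circ(t))$, and likewise for the other functions. For $i\geq1$, $u_i$ is zero until stage $i-1$, during which it rises to $\omega_i-d_i$. Each $u_i$ falls to $-d_i$ in stage $i$ and is non-decreasing afterwards. For $i<j$,
\begin{align}\label{eqn:tail}
u_i(t_j)=-2\sum_{l\geq j}10^{-3(l-i)}\omega_l,\qquad\text{so that}\qquad-0.021\,\omega_j\leq P_j(t_j)\leq0.
\end{align}

Suppose that $t>t_{j+1}$, and let $n>0$ be the number of pairs, possibly fractional, performed since $t_{j+1}$. In that time, $y_j$ is constant, $P_j$ does not decrease, $u_j$ increases by at most $0.002n$, and $u_{j+1}$ decreases by at most $n$. Hence $B_j$ does not increase and $A_j$ increases by at most $0.003n$. Meanwhile, $h$ increases by at least $0.9n$.

Now suppose that $t\in[t_i,t_{i+1})$ with $i<j$, and let $n>0$ be the number of pairs left in stage $i$. Up to time $t_j$, we have $y_j=u_{j+1}=0$, and $u_j$ is non-decreasing. It is therefore enough to show that
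\begin{align}\label{eqn:past}
P_j(t)-P_j(t_j)>3\big(u_j(t_j)-u_j(t)\big)+h(t_j)-h(t).
\end{align}
A pair in stage $i$ lowers $P_{i+1}$ by $10-20\pi_i\geq9.7$. If $i=j-1$, the left side of~\eqref{eqn:past} is at least $9.7n$ and the right side is at most $4n$. Otherwise, let $l:=j-i-1\geq1$. A pair in stage $i$ lowers $u_{i+1}+P_{i+1}$ by at least $8.7$, and by~\eqref{eqn:tail} this sum is at least $0.97\,\omega_{i+1}$ at time $t_{i+1}$. Thus
\begin{align*}
P_j(t)-P_j(t_j)\geq P_j(t)=10^l\big(u_{i+1}(t)+P_{i+1}(t)\big)\geq10^l(0.97\,\omega_{i+1}+8.7n).
\end{align*}
The right side of~\eqref{eqn:past} is at most $(l+3)\omega_{i+1}+n$, which is smaller. This completes Step~1 and shows that $F(x^\circ(t))=h(t)$.

\emph{Step 2: $\xi$-runs converge uniformly to the reference path as $\xi\to0$.}
We use the usual compactness argument for discontinuous vector fields~\cite{filippov}. Interpolate a run linearly, with iteration $k$ taking time $\rho_k$, and prolong its last step up to time $t_J$. Let $N_\ell(t)$ be the time spent on piece $\ell$ up to time $t$. These functions are non-decreasing and $1$-Lipschitz, and they sum to $t$. By the Arzel\`a--Ascoli theorem, any sequence of runs with $\xi\to0$ has a subsequence along which they converge uniformly. In the limit,
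\begin{align*}
x(t)=x^\circ(0)+\sum_\ell N_\ell(t)V(\ell),
\end{align*}
and $N_\ell$ is constant on every open interval on which $\ell(x(t))<F(x(t))$. It suffices to prove that $x=x^\circ$. Suppose that they agree on $[0,s]$ with $s<t_J$. We show that they agree a little longer.

If $s=0$ or $s$ is interior to a stage, Step~1 shows that only the two pieces $A_j,B_j$ of that stage can be maximal shortly after $s$. Let $X_A,X_B$ be their numbers of units since time $s$. Then $A_j-B_j=\mu_j(X_B-X_A)$, so neither count increases while it exceeds the other. Hence $X_A=X_B$, and $x$ follows $x^\circ$.

If $s=t_{j+1}$, only $A_j,B_j,A_{j+1},B_{j+1}$ can be maximal shortly after $s$, and all four equal $h(s)$ at time $s$. Let $X_A,X_B,Y_A,Y_B$ be their respective numbers of units since then. We have
\begin{align*}
A_{j+1}-B_{j+1}&=\mu_{j+1}(Y_B-Y_A)+4m_jX_A,\\
A_j-B_j&=\mu_j(X_B-X_A)+\zeta,\qquad\zeta:=0.004(Y_A+Y_B)+10^{-4}m_jY_A.
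\end{align*}
The piece $B_{j+1}$ is not maximal while $Y_B>Y_A$, so $Y_B\leq Y_A$ throughout. Likewise $X_B\leq X_A$. The difference $A_j-B_j$ decreases only through $X_A$, which is constant while this difference is negative. Therefore
\begin{align*}
0\leq A_j-B_j\leq\zeta\leq0.01Y_A\qquad\text{and}\qquad\mu_j(X_A-X_B)\leq\zeta.
\end{align*}
Units of $A_{j+1}$ and $B_{j+1}$ do not increase $B_j$. The table then gives
\begin{align*}
B_j-h(s)\leq(8a_j-61)X_A+64(X_A-X_B)\leq X_A+\zeta,
\end{align*}
and so $\max\{A_j,B_j\}-h(s)\leq X_A+0.02Y_A$. On the other hand,~\eqref{eqn:L} gives
\begin{align*}
L_{j+1}-h(s)&\geq9X_A-10\pi_j(X_A+X_B)+0.95Y_A-\pi_{j+1}(Y_A+Y_B)\\
&\geq8X_A+0.9Y_A.
\end{align*}
Since $X_B\leq X_A$ and $Y_B\leq Y_A$, we have $X_A+Y_A>0$ as soon as any time has passed. Hence $A_j$ and $B_j$ are not maximal shortly after $s$, which forces $X_A=X_B=0$. As in the first case, $Y_A=Y_B$, and $x$ follows $x^\circ$.

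\emph{Step 3: conclusions.}
On the reference path, $|y_j|\leq(8-a_j)\omega_j\leq0.26\,\omega_j$. By~\eqref{eqn:tail}, $\sum_j|u_j|/\omega_j\leq1.01$ at the ends of the stages, and by convexity also between them. Claims (a) and (b) now follow from Step~2. For small $\xi$, Steps~1 and~2 show that only $A_0$ and $B_0$ are used up to time $t_1/2$. Neither velocity decreases $L_0$, and $F\geq L_0$, so (c) holds up to that time. Afterwards, $F\geq h(t_1/2)-o(1)$ along the run, while $L_0(x[k_0])=o(1)$ as $\xi\to0$.
\end{proof}

We need the climb to end at iteration $T$, so we add a delay. Suppose that $H\subseteq\R^{n_\theta}$, and extend the pieces and $F$ through the orthogonal projection onto $H$. Let $f_0\geq F$ be convex with $f_0(x^\circ(0))=0$. Let $v\perp H$ be a unit vector such that $f_0$ is constant along $v$ and the approximate gradients of $f_0$ are orthogonal to $v$. Given $(\rho,t_J)$-fine learning rates with $\rho\leq\min\{\xi,t_J\}$, let $k_0$ be the smallest index with $\sum_{k=k_0}^{T-1}\rho_k\leq t_J$. This sum is at least $t_J-\xi$, and its terms are at most $\rho$. If $k_0=1$, put $f:=f_0$. Otherwise, choose $s$ strictly between $\sum_{k<k_0-1}\rho_k$ and $\sum_{k<k_0}\rho_k$, and put
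\begin{align}\label{eqn:delay}
f(\theta):=\max\{f_0(\theta),\ \eta^2s-\eta\langle v,\theta\rangle\},
\end{align}
with the exact gradient used on the new piece.

Starting from $\theta[1]=x^\circ(0)$, the new piece is positive for $k<k_0$, and the iterate moves only along $v$. At iteration $k_0$ the new piece is negative. If the later iterates for $f_0$ project to a $\xi$-run, Proposition~\ref{prop:chain}(c) shows that it never becomes active again. These inequalities are strict, so they survive a small enough perturbation of $\theta[1]$. Choosing $\eta>0$ small makes the displacement along $v$ as small as we wish.

\begin{theorem}\label{tho:topk}
Let $n_\theta\geq2\kappa$, $\Theta=\{\theta:\|\theta\|_1\leq R\}$, and $\tilde g[k]=Q(\nabla f(\theta[k]))$. Over convex, $G$-Lipschitz, continuously differentiable losses, the floor of the last iterate lies between
\begin{align*}
\frac{GR}{20\sqrt{\kappa}}\Big\lfloor\frac{\log\kappa}{\log10^4}\Big\rfloor\qquad\text{and}\qquad\frac{GR}{\sqrt{\kappa}}(2+\log\kappa).
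\end{align*}
The averaged iterate satisfies~\eqref{eqn:average} with $\beta(D)=2GR/\sqrt{\kappa}$.
\end{theorem}

\begin{proof}
Every dropped entry has magnitude at most $G/\sqrt{\kappa}$. By H\"older's inequality, Assumption~\ref{assum:profile} holds with the constant profile $\beta=2GR/\sqrt{\kappa}$. The upper bounds follow from~\eqref{eqn:average}, Theorem~\ref{tho:upper}, and~\eqref{eqn:flat}, with $D=2R$.

For the lower bound, let $J:=\lfloor\log\kappa/\log10^4\rfloor$, which we may assume is positive. Rescaling the loss and the parameter multiplies the learning rates by a constant and preserves admissibility. We can therefore take $G=5\sqrt{\kappa}$ and $R=3$. Set $\omega_j=1$ for all $j$.

Choose disjoint blocks of coordinates $I_j$ with $|I_j|=10^{4j}$, and let $e_j$ be the indicator vector of $I_j$ divided by $100^j$. Thus $u_j(\theta)=\sum_{i\in I_j}\theta_i$. Let $e_0',\dots,e_{J-1}'$ and $v$ be further coordinate vectors. So far we have used at most $10^{4J}\leq\kappa$ coordinates. Let $Z$ be a set of $\kappa$ other coordinates, define
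\begin{align*}
f_0(\theta):=\max_j\max\big\{A_j(\theta),\ B_j(\theta)+4\|\theta_Z\|_1\big\},
\end{align*}
and let $f$ be given by~\eqref{eqn:delay}. The squared norm of each gradient is at most $16\kappa+74\cdot10^{4(J-1)}\leq G^2$.

We first study the iteration without projection. The loss is piecewise affine, so $Q(\nabla f)$ takes finitely many values. Only finitely many displacements are then possible in $T$ iterations. Hence, for almost every $\theta[1]$, no iterate lies on a kink. Take such a point very close to $x^\circ(0)$.

The gradients of $A_j$ and of the delay piece have at most $\kappa$ non-zero entries, so $Q$ leaves them unchanged. The gradient of $B_j+4\|\theta_Z\|_1$ has entries of magnitude $3$ on $I_j$ and $\kappa$ entries of magnitude $4$ on $Z$. Its other non-zero entries have magnitude at least $8$, and there are fewer than $\kappa$ of them. Therefore $Q$ keeps all of these large entries and drops those on $I_j$. The resulting velocity in $H$ is exactly $V(B_j)$.

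In each iteration $k\geq k_0$, a coordinate in $Z$ either stays fixed or moves by $4\rho_k$ in the direction of zero. Its magnitude thus remains at most $4\rho$, and $4\|\theta_Z\|_1\leq16\kappa\rho$. If $16\kappa\rho\leq\xi$, the projections onto $H$ of the iterates from $k_0$ onwards form a $\xi$-run. By Proposition~\ref{prop:chain}(a), these projections have $\ell_1$ norm at most $2+\frac12\sum_j100^{-j}<2.6$. The components orthogonal to $H$ are small when $\rho$, $\eta$, and the perturbation are small. Hence all iterates lie in $\Theta$, and Algorithm~\ref{alg:1} follows the same trajectory.

By Proposition~\ref{prop:chain}(b), and because $f(\theta[k_0])$ is arbitrarily close to zero,
\begin{align*}
f(\theta[T])-f(\theta[k_0])\geq\frac{3J}{4}=\frac{GRJ}{20\sqrt{\kappa}}.
\end{align*}
Finally, $f$ is affine near every iterate. Convolving it with a smooth symmetric probability density of small support preserves convexity, the Lipschitz constant, and the values and gradients at all iterates. This gives a continuously differentiable loss with the same trajectory.
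\end{proof}

Our last result shows that the integral is the right answer for a large family of geometries. Call a set \emph{symmetric} if it is compact and convex, has non-empty interior, and is invariant under permutations and sign changes of the coordinates. Such a set is also closed under multiplying the coordinates by numbers in $[-1,1]$. We use these operations to give each scale its own directions. The vertex argument below is the standard one from discrepancy theory~\cite{beck}.

\begin{proposition}\label{prop:orthogonal}
Let $(x_l,b_l)$, $l=1,\dots,N$, be pairs of vectors in $\R^{n_\theta}$, where $n_\theta\geq8N^2$. By permuting the coordinates of each vector and multiplying them by numbers in $[-1,1]$, we can obtain pairs $(x_l',b_l')$ whose spans are mutually orthogonal and which satisfy $\langle x_l',b_l'\rangle\geq\langle x_l,b_l\rangle/4$.
\end{proposition}

\begin{proof}
Reserve $\lceil n_\theta/2\rceil$ shared coordinates. Among the others, give each pair $4N$ coordinates of its own. We treat the pairs in turn. Change signs so that the entrywise products of $x_l$ and $b_l$ are non-negative. Keep the $\lceil n_\theta/2\rceil$ coordinates with the largest products, and let $\Sigma\geq\langle x_l,b_l\rangle/2$ be the sum of these products.

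If the $4N$ largest products sum to at least $\Sigma/2$, keep only the corresponding entries and move them to the pair's own coordinates. Otherwise, move the kept entries to the shared coordinates, and multiply both vectors entrywise by some $z\in[-1,1]^{\lceil n_\theta/2\rceil}$. Orthogonality to the earlier pairs imposes at most $4N$ homogeneous linear equations on $z$. At a vertex of the resulting non-empty polytope, all but at most $4N$ entries of $z$ equal $\pm1$. The new inner product is then at least $\Sigma/2$.
\end{proof}

\begin{theorem}\label{tho:symmetric}
Let $\Theta,\mathcal{B}\subseteq\R^{n_\theta}$ be symmetric. Let $D$ be the diameter of $\Theta$, let $M:=\max_{b\in\mathcal{B}}\|b\|$, and let $G\geq2M$. Define
\begin{align*}
\beta(r):=\max\{\langle b,x\rangle:b\in\mathcal{B},\ x\in\Theta-\Theta,\ \|x\|\leq r\},\qquad I:=\int_0^D\frac{\beta(r)}{r}\,\mathrm{d}r.
\end{align*}
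Over convex $G$-Lipschitz losses and approximate gradients $\tilde g[k]\in\partial f(\theta[k])+\mathcal{B}$, the floor is at most $2I$ and at least $I/30000$.
\end{theorem}

\begin{proof}
The function $\beta$ is non-decreasing and $\beta(r)/r$ is non-increasing. Hence $\beta$ is continuous on $(0,\infty)$, and $\beta(r')\leq(1+r'/r)\beta(r)$ for all $r,r'>0$. Its least concave majorant is therefore at most $2\beta$. The upper bound follows from Theorem~\ref{tho:upper}, applied with this majorant and with $G+M$ in place of $G$.

For the lower bound, put $R:=D/2$ and $\sigma(r):=\beta(2r)/(2r)$. Since $\Theta-\Theta=2\Theta$, the number $r\sigma(r)$ is the largest value of $\langle b,x\rangle$ over $b\in\mathcal{B}$ and $x\in\Theta$ with $\|x\|\leq r$. Also, $I=2\int_0^R\sigma(r)\,\mathrm{d}r$. By rescaling the losses, the biases, and the learning rates, we may assume that $\sigma(R)=12$.

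Take $z\in\Theta$ with $\|z\|=R$. The squared inner product of a random signed permutation of $z$ with any unit vector has mean $R^2/n_\theta$. Hence $\Theta$ contains the ball of radius $R/\sqrt{n_\theta}$ centered at zero. It follows that $\sigma(r)=M$ for small $r$, and that $M\leq12\sqrt{n_\theta}$.

Let $J$ be the number of integers $j\geq0$ with $12\cdot100^j\leq M$. For $j<J$, let $r_j$ be the largest $r\leq R$ with $\sigma(r)=12\cdot100^j$, and put $r_J:=0$. The numbers
\begin{align*}
\omega_j:=100^jr_j/10=\beta(2r_j)/240
\end{align*}
are positive and non-increasing. In particular, $r_j\leq100^{-j}R$. Since $\sigma\leq12\cdot100^{j+1}$ on $(r_{j+1},r_j]$, we get
\begin{align}\label{eqn:layers}
I\leq24000\sum_j\omega_j.
\end{align}
If $J=1$, choose $b\in\mathcal{B}$ and $\theta[1]\in\Theta$ with $\langle b,\theta[1]\rangle=\beta(D)/2$. With $f=\langle b,\cdot\rangle$ and bias $-b$, the iterate never moves and has error $\beta(D)\geq I/100$. We may therefore assume that $J\geq2$, in which case $n_\theta\geq10^{4(J-1)}\geq72J^2$.

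Apply Proposition~\ref{prop:orthogonal} to $J$ pairs attaining the values $r_j\sigma(r_j)$ and to $2J$ copies of $(z,z)$. We obtain $b_j\in\mathcal{B}$ and $x_j,z_j,z_j'\in\Theta$ with
\begin{align*}
\|x_j\|\leq r_j,\qquad\langle b_j,x_j\rangle\geq3\cdot100^jr_j,\qquad\|z_j\|,\|z_j'\|\geq R/2.
\end{align*}
Any two of these vectors are orthogonal, except for $x_j$ and $b_j$ with the same index. Choose $c_j\in[0,2]$ with $\|x_j+c_jz_j\|=r_j$, and set
\begin{align*}
e_j:=(x_j+c_jz_j)/r_j,\qquad e_j':=z_j'/\|z_j'\|.
\end{align*}
These vectors are orthonormal, with $r_je_j\in3\Theta$ and $Re_j'\in2\Theta$. After shrinking $b_j$ if necessary, its projection onto $H$ is exactly $3\cdot100^je_j=\nabla(3u_j)$.

Choose a unit vector $v$ orthogonal to $H$ and to all $b_j$. Let $P$ be the projection onto the orthogonal complement of $H$ and $v$. Define $f_0(\theta):=F(\theta)+M\|P\theta\|$, let $f$ be given by~\eqref{eqn:delay}, and start at $x^\circ(0)$. The gradients of $F$ have norm at most $9\cdot100^{J-1}\leq M$, so $f$ is $G$-Lipschitz. At each iteration $k\geq k_0$, use the subgradient of $f_0$ given by a maximal piece of $F$ and any subgradient of $M\|P\theta\|$. Add the bias $b_j$ if that piece is $B_j$, and add no bias otherwise.

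Without projection onto $\Theta$, the components in $H$ form a $\xi$-run. Moreover, $\|P\theta[k]\|\leq2M\rho$ by induction: a step does not increase this norm when it is at least $M\rho_k$, and otherwise the norm ends at most $2M\rho_k$. By Proposition~\ref{prop:chain}(a), the component in $H$ lies in $c\,\Theta$, where
\begin{align*}
c=\frac{3}{10}\sum_j\frac{|u_j|}{\omega_j}+\frac{2}{R}\sum_j\frac{r_j}{20}<0.71.
\end{align*}
For small $\rho$ and $\eta$, all iterates therefore lie in $\Theta$, and the projection is inactive. Since $f(\theta[k_0])=0$, Proposition~\ref{prop:chain}(b) and~\eqref{eqn:layers} give $f(\theta[T])-f(\theta^*)\geq0.8\sum_j\omega_j\geq I/30000$.
\end{proof}

As an example, suppose that the bias is bounded by $\delta$ in the norm dual to the one with unit ball $\Theta$. If $\Theta$ has inradius $r_0$ and circumradius $R$, then $\beta(r)=\delta\min\{2,r/r_0\}$, and
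\begin{align*}
I/\beta(D)=1+\log(R/r_0).
\end{align*}
For the $\ell_p$ ball, this ratio is $1+|1/2-1/p|\log n_\theta$. Among the $\ell_p$ balls with dual error bounds, only the Euclidean ball has an amplification that stays bounded as the dimension grows.

\section{Conclusions}
We showed that the error floor of the last iterate is governed by the integral of the bias profile over all length scales. Under the Euclidean error bounds of~\cite{farokhi}, there is no amplification, and the logarithm of the horizon can be removed from the floor. On an $\ell_1$ ball, greedy sparsification costs the last iterate a factor of order $\log\kappa$ that averaging avoids and no admissible schedule does.

The lower bounds are worst-case and asymptotic. We did not optimize the constants in Theorems~\ref{tho:topk} and~\ref{tho:symmetric}, so the separations they prove appear only for very large $\kappa$ or $n_\theta$. Their losses depend on the learning rates and the horizon, and they have no uniform bound on curvature. We do not know how much amplification remains under such a bound, or when random noise is added before sparsification.

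\end{document}
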